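\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Nonconvex Completion of Random Matrices of Proportional Rank at the Degrees-of-Freedom Limit via Relaxed Singular Value Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In experiments, reweighting the singular values completes matrices of higher rank than nuclear norm minimization does. This paper proves that the gain is real and determines its limit. We consider $m\times n$ matrices of rank $r$ with uniformly random singular vectors and bounded condition number, where $m$, $n$ and $r$ grow proportionally and the entries are sampled independently without noise. At every fixed sampling rate above the limit of $r(m+n-r)/(mn)$, a relaxed reweighting iteration followed by a local refinement converges linearly to the true matrix with high probability. Below this rate, no method recovers a matrix with continuously distributed singular values. Nuclear norm minimization fails on an explicit interval above it. The weights of our method are fitted to the data. For square matrices they can instead be taken from one explicit concave surrogate of the rank, at an extra sampling rate of $O((r/n)^{5/3})$.
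\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{atrix} completion asks for a low rank matrix $M\in\R^{m\times n}$ given its entries on a set $\Omega$. Let $\cP_\Omega$ set all other entries to zero. The standard convex model \cite{cr} is
\begin{equation}\label{nn}
\min_X\|X\|_*\quad\text{s.t.}\quad\cP_\Omega X=\cP_\Omega M.
\end{equation}
Lu, Tang, Yan and Lin \cite{lu} studied the nonconvex alternative
\begin{equation}\label{ncvx}
\min_X\sum_i g(\sigma_i(X))+\frac12\|\cP_\Omega(X-M)\|_F^2,
\end{equation}
with $g$ concave and increasing. Their Iteratively Reweighted Nuclear Norm (IRNN) algorithm alternates a gradient step with Weighted Singular Value Thresholding (WSVT). They tested it on $150\times150$ products of Gaussian factors, with ranks from $20$ to $33$ and half of the entries missing. It recovered markedly higher ranks than (\ref{nn}). Their theory concerns stationary points and does not explain this gain. They also asked which surrogate is best.

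We ask how far reweighting can go in the regime of that experiment. Our assumptions are as follows.
\begin{itemize}
\item[\textbf{A1}] $m\le n$, $n\to\infty$, $m/n\to\beta\in(0,1]$ and $r/m\to\rho\in(0,1)$.
\item[\textbf{A2}] $M=U\Sigma V^T$, where $U$ and $V$ are independent uniformly random orthonormal $r$-frames. The unknown diagonal matrix $\Sigma$ is deterministic or independent of $(U,V)$. Its diagonal entries lie in $[1/\kappa,1]$ for an arbitrary fixed $\kappa$.
\item[\textbf{A3}] Each entry is observed with a fixed probability $p\in(0,1)$, independently of the other entries and of $M$.
\end{itemize}
After scaling, a product of Gaussian factors satisfies \textbf{A2} with high probability (w.h.p.), which in this paper means with probability tending to one. The number of degrees of freedom per entry tends to
\begin{equation}\label{dof}
d=\lim\frac{r(m+n-r)}{mn}=1-(1-\rho)(1-\beta\rho).
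\end{equation}

Earlier guarantees do not reach this scale. For general incoherent matrices, (\ref{nn}) is now known to succeed with order $rn\log n$ samples \cite{hariri,yan}, and nonconvex methods come close to this order \cite{cai}. Under \textbf{A1}, $rn\log n$ exceeds the total number of entries. The second order methods in \cite{kv,zn} work near the limit (\ref{dof}) in simulations, but their guarantees are local and need more samples. Nonrigorous calculations from statistical physics address Bayesian completion at proportional rank \cite{kabashima}. More is known for Gaussian measurements, including the phase transition of the nuclear norm \cite{dgm}. Near-optimal transitions of message passing with singular value shrinkage were reported in \cite{rg}; see also \cite{maillard}. However, the rigorous analyses of message passing in \cite{bmn,dudeja} require a Gaussian operator or entrywise nonlinearities. Neither condition holds for spectral methods in matrix completion.

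In this work, we keep the two steps of IRNN and lengthen both. The gradient step is made unbiased, and the shrinkage step is made divergence-free. This principle comes from orthogonal approximate message passing \cite{maping}, and it was tested numerically on matrix completion in \cite{tarm}. We prove that the error of this iteration obeys an exact scalar recursion, although the same samples are used in every step. The recursion contracts for suitable weights whenever $p>d$. We then turn the resulting approximation into exact recovery at the same rate.

Our contributions, all under \textbf{A1}--\textbf{A3}, are the following.
\begin{itemize}
\item We give an algorithm which converges linearly to $M$ w.h.p.\ for every $p>d$, using polynomially many arithmetic operations and singular value decompositions (SVDs). For $p<d$ and continuously distributed $\Sigma$, recovery is impossible (Theorem \ref{main}). To our knowledge, no efficient completion method was previously proved to attain this limit.
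\item For square matrices we give an explicit concave surrogate whose weights suffice when $p>d+C\rho^{5/3}$ (Theorem \ref{surr}). As $\rho\to0$, no other surrogate can improve this rate to leading order.
\item We prove that (\ref{nn}) fails w.h.p.\ for $p<d+\rho(1-d)$ (Theorem \ref{fail}). Thus the nonconvex method is strictly better for every $\beta$ and $\rho$.
\end{itemize}

Section \ref{sec:alg} presents the algorithm and the main theorem. Section \ref{sec:se} analyzes the reweighting iteration, and Section \ref{sec:exact} proves exact recovery. Section \ref{sec:comp} compares the concave surrogate with the nuclear norm. Section \ref{sec:con} concludes the paper.

\section{Relaxed Singular Value Reweighting}\label{sec:alg}

We write $\|\cdot\|$ for the spectral norm of a matrix or the Euclidean norm of a vector, and $\circ$ for the entrywise product. We put $\langle A,B\rangle_m=\tr(AB^T)/m$ and $\|A\|_m=\|A\|_F/\sqrt m$. Constants $c,C>0$ do not depend on $n$. Limits of random quantities are in probability.

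\subsection{Divergence of a Spectral Function}

For an odd function $h$, let $h(R)$ be obtained by applying $h$ to the singular values of $R$. If $h$ is Lipschitz, then $R\mapsto h(R)$ is Lipschitz in the Frobenius norm with the same constant. This follows from the standard fact for symmetric matrices by dilation.

Let $\nu_R$ be the uniform distribution on the $2m$ numbers $\pm\sigma_i(R)$. For a symmetric probability measure $\nu$, define
\begin{align*}
D_0(h;\nu)&=\iint\frac{h(x)-h(y)}{x-y}\dd\nu(x)\dd\nu(y),\\
D(h;\nu)&=\beta D_0(h;\nu)+(1-\beta)\int\frac{h(x)}x\dd\nu(x),\\
Q(h;\nu)&=\int h^2\dd\nu.
\end{align*}
Quotients $0/0$ are read as derivatives, one-sided at a kink. For smooth $h$, the divergence of $R\mapsto h(R)$ is \cite{sure}
\[
\sum_i\Big(h'(\sigma_i)+(n-m)\frac{h(\sigma_i)}{\sigma_i}\Big)
+\sum_{i\ne j}\frac{\sigma_ih(\sigma_i)-\sigma_jh(\sigma_j)}{\sigma_i^2-\sigma_j^2}.
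\]
If $h'$ is bounded, this equals $mn(D(h;\nu_R)+o(1))$.

We want a function with $D=1$ and small $Q$. We fit it by score matching \cite{hyv}. For $w\in\R^L$, let $h_w(x)=\sum_{l=1}^Lw_l\,x(1+x^2)^{-l}$ and
\begin{equation}\label{fit}
J_L(\nu)=\max_{w\in\R^L}\ 2D(h_w;\nu)-Q(h_w;\nu)-\|w\|^2/L.
\end{equation}
The maximizer $w$ solves an $L\times L$ linear system and depends continuously on $\nu$ in the weak topology. The first basis function has $D>0$, so $J_L>0$. At the maximizer, $D(h_w)=Q(h_w)+\|w\|^2/L=J_L$. Hence the \emph{fitted function} $h=h_w/J_L$ satisfies
\begin{equation}\label{fitted}
D(h;\nu)=1,\qquad Q(h;\nu)\le1/J_L(\nu).
\end{equation}

\subsection{The Algorithm}

Fix $p_1\in(d,p)$, and define $q>0$ by $(1-p_1)(1-q)^2=1-p$. By drawing the memberships of each observed entry from their conditional law, we can write $\Omega=\Omega_1\cup\Omega_2\cup\Omega_3$. The three sets are independent samples with rates $p_1,q,q$. Let $\cH_r$ denote a best approximation of rank $r$. The method is Algorithm \ref{alg}.

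\begin{algorithm}[t]
\caption{Completion by relaxed reweighting}\label{alg}
\textbf{Input:} $\Omega$, $\cP_\Omega M$, $r$, and constants $L,K,\eta,\zeta$.

\textbf{Reweighting.} Set $X^0=0$. For $k=0,\dots,K-1$, compute
\begin{align}
R^k&=X^k+p_1^{-1}\cP_{\Omega_1}(M-X^k),\label{grad}\\
X^{k+1}&=R^k-h_k(R^k),\label{shrink}
\end{align}
where $h_k$ is the fitted function of $\nu_{R^k}$.

\textbf{Repair.}
\begin{enumerate}
\item Clip the entries of $X^K$ at $\pm n^{-1/3}$ to get $X$. Put $E=\cP_{\Omega_2}(M-X)$. Let $I$ and $J$ index the rows and columns of $E$ with squared norm at most $q\eta$.
\item Let $\hat U,\hat V$ be the leading $r$-dimensional singular spaces of $(X+E/q)_{I,J}$. For $j\notin J$, replace $X_{I,j}$ by the least squares fit in $\hat U$ to the entries of $M_{I,j}$ in $\Omega_1$. Treat $X_{i,J}$, $i\notin I$, likewise with $\hat V$. Set $X_{I^c,J^c}=0$.
\item Clip the entries at $\pm\eta^{-1/4}n^{-1/2}$ to get $X'$. Put $Y^0=X'+q^{-1}\cP_{\Omega_3}(M-X')$.
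\end{enumerate}

\textbf{Refinement.} For $k=0,1,\dots$, compute
\[
Y^{k+1}=\Pi\big(\cP_\Omega M+\cP_{\Omega^c}\cH_r(Y^k)\big),
\]
where $\Pi$ is the Frobenius projection onto $\{Y:\|Y-Y^0\|\le\zeta\}$.
\end{algorithm}

\begin{theo}\label{main}
Assume \textbf{A1}--\textbf{A3}.

(1) If $p>d$, there are constants $L,K,\eta,\zeta$ and $c>0$, depending only on $\beta,\rho,p,p_1,\kappa$, such that w.h.p.\ Algorithm \ref{alg} satisfies
\begin{equation}\label{linear}
\|Y^k-M\|_F\le(1-c)^k\sqrt m\quad\text{for all }k\ge0.
\end{equation}

(2) If $p<d$ and the diagonal of $\Sigma$ has a joint density, then every estimator based on $(\Omega,\cP_\Omega M)$ equals $M$ with probability tending to zero.
\end{theo}

The projection $\Pi$ only clips singular values. Thus accuracy $\varepsilon$ costs $O(\log(n/\varepsilon))$ SVDs and at most $m+n$ least squares fits.

We remark on the differences from IRNN.
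\begin{itemize}
\item IRNN uses a gradient step of length less than $1$, while (\ref{grad}) has length $1/p_1$.
\item Step (\ref{shrink}) subtracts a weight $h_k(\sigma_i)$ from each singular value, as WSVT does. The fitted weights need not be ordered. Section \ref{sec:comp} gives a version that uses WSVT with ordered weights.
\item Our guarantee of exact recovery uses the last two stages. We make no claim about unmodified IRNN.
\end{itemize}

\section{Convergence Analysis of the Reweighting Stage}\label{sec:se}

In this section $\Sigma$ is deterministic, and the distribution of the $m$ singular values of $M$ converges to a measure $\mu$. We remove this assumption by taking subsequences in Lemma \ref{approx}. Put
\[
\xi_{ij}=1-\frac{\mathbf 1\{(i,j)\in\Omega_1\}}{p_1},\quad
\theta=\frac{1-p_1}{p_1},\quad s=1-d.
\]
The $\xi_{ij}$ are bounded and independent, with mean zero and variance $\theta$. Step (\ref{grad}) reads
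\begin{equation}\label{noise}
R^k=M+\xi\circ(X^k-M).
\end{equation}
We first study the case where the second term is Gaussian noise. Then we show that it behaves as such.

\subsection{Shrinkage under Gaussian Noise}

Let $G'$ be independent of $M$, with independent $N(0,1/n)$ entries. Then $\nu_{M+\tau G'}$ converges weakly to a deterministic measure $\nu_{\mu,\tau}$ \cite{ds}. This measure is compactly supported. It is continuous in $(\mu,\tau)$ by Mirsky's inequality $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|_F^2$. Define
\[
\Phi(\nu)=\sup_h\ 2D(h;\nu)-Q(h;\nu),
\]
where $h$ ranges over odd smooth functions with bounded derivative. This is a free Fisher information \cite{voi,bg}. The smoothing argument in the next proof is adapted from \cite[Ch.~8]{ms}.

\begin{lem}\label{fisher}
Let $\nu$ be a symmetric, compactly supported probability measure with $\Phi(\nu)<\infty$. Then $\nu$ has a density. Moreover, every nonnegative measure $\nu'\le\nu$ of mass $1-\rho$ satisfies
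\[
\Phi(\nu)\int x^2\dd\nu'\ge s^2.
\]
\end{lem}
\textit{Proof.} Scaling $h$ gives $D(h)^2\le\Phi Q(h)$. So there is an odd $u\in L^2(\nu)$ with $D(h)=\int uh\dd\nu$ and $\int u^2\dd\nu\le\Phi$.

First, take $h_\epsilon=x/(x^2+\epsilon^2)$ and $I_\epsilon=\int(x^2+\epsilon^2)^{-1}\dd\nu$. Then $D_0(h_\epsilon)=\epsilon^2I_\epsilon^2\ge0$ and $Q(h_\epsilon)\le I_\epsilon$. Hence $(1-\beta)^2I_\epsilon\le\Phi$. Thus $(1-\beta)/x$ belongs to $L^2(\nu)$, where we read it as zero if $\beta=1$.

The function $u_0=(u-(1-\beta)/x)/\beta$ satisfies $D_0(h)=\int u_0h\dd\nu$ for odd $h$. For even $h$ both sides vanish. Since $\int u_0h_\epsilon\dd\nu\ge0$, the inner product of $u_0$ and $(1-\beta)/x$ is nonnegative. Therefore
\[
\Phi\ge\beta^2\int u_0^2\dd\nu+(1-\beta)^2\int x^{-2}\dd\nu.
\]

Second, let $F(z)=\int(z-x)^{-1}\dd\nu(x)$. The test function $(z-x)^{-1}$ gives $F(z)^2=\int u_0(x)(z-x)^{-1}\dd\nu(x)$. Write $F(x+i\epsilon)=v_\epsilon-i\pi f_\epsilon$, where $f_\epsilon=k_\epsilon*\nu$ and $k_\epsilon$ is the Poisson kernel. Imaginary parts give $2v_\epsilon f_\epsilon=k_\epsilon*(u_0\nu)$. By Cauchy--Schwarz, $4\int v_\epsilon^2f_\epsilon\le\int u_0^2\dd\nu$.

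Contour integration gives $\int F(x+i\epsilon)^3\dd x=0$, and so $3\int v_\epsilon^2f_\epsilon=\pi^2\int f_\epsilon^3$. Letting $\epsilon\to0$, we see that $\nu$ has a density $f\in L^3$ and
\[
\Phi\ge\Psi(f):=\frac{4\pi^2\beta^2}3\int f^3+(1-\beta)^2\int\frac f{x^2}.
\]
The density $f_1$ of $\nu'$ is at most $f$, so $\Phi\ge\Psi(f_1)$.

Third, put $b_0=2(1-\beta\rho)+2\beta(1-\rho)$. Minimizing the integrand of $\Psi(f)+\int(x^2-b_0)f$ pointwise over $f\ge0$ gives
\[
f_0(x)=\frac1{2\pi\beta}\sqrt{\big(b_0-x^2-(1-\beta)^2/x^2\big)_+}.
\]
This is a Marchenko--Pastur density. It describes the symmetrized singular values, each with weight $1/m$, of an $(m-r)\times(n-r)$ matrix with $N(0,1/n)$ entries. Its mass is $1-\rho$ and its second moment is $s$.

So $f_0$ minimizes $\Psi(f)+\int x^2f$ at mass $1-\rho$. A dilation by $t$ multiplies these two terms by $t^{-2}$ and $t^2$. Minimality forces $\Psi(f_0)=s$. Applying minimality to all dilations of $f_1$ now gives $\Psi(f_1)\int x^2f_1\ge s^2$. \done

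\begin{lem}\label{gauss}
Let $\nu=\nu_{\mu,\tau}$ with $\tau>0$, and let $W=\tau G'$.

(1) $\nu$ has a density, and $\langle W,h(M+W)\rangle_m\to\tau^2D(h;\nu)$ for every odd Lipschitz $h$.

(2) The part of $\nu$ of mass $1-\rho$ nearest to zero has second moment at most $s\tau^2$.

(3) $\Phi(\nu)\ge s/\tau^2$. Also $\Phi(\nu_{\mu,0})=\infty$.
\end{lem}
\textit{Proof.} For smooth $h$, the limit in (1) follows from Gaussian integration by parts, the divergence formula and the Gaussian Poincar\'e inequality. Cauchy--Schwarz then gives $D(h)^2\le Q(h)/\tau^2$. So $\Phi(\nu)<\infty$, and $\nu$ has a density. Mollification and dominated convergence extend the limit to Lipschitz $h$.

For (2) we use a classical conditioning argument; cf.\ \cite{schott}. Condition on $M$, put $R=M+W$, and complete $V$ to an orthogonal matrix $[V,V_\perp]$. Let $P$ project onto an $(m-r)$-dimensional space orthogonal to the columns of $RV$. It is independent of $RV_\perp=WV_\perp$. Since $(I-P)R$ has rank at most $r$,
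\[
\sum_{i>r}\sigma_i(R)^2\le\|PWV_\perp\|_F^2\sim\frac{\tau^2}n\chi^2_{(m-r)(n-r)}.
\]
Dividing by $m$ proves (2). Part (3) follows from Lemma \ref{fisher}, since $\nu_{\mu,0}$ has an atom at zero. \done

\subsection{A Product Rule for Masked Matrices}

Let $G=n^{-1/2}(\gamma_{ij})$, with $\gamma_{ij}$ independent standard Gaussians which are independent of $\xi$. We realize $M$ with the singular vectors of $G$, pairing the singular values in decreasing order. This gives the law in \textbf{A2}. The limiting singular value law of $G$ is compactly supported and has no atoms. Its monotone map onto $\mu$ is therefore an $L^2$ limit of odd polynomials. So for each $\epsilon>0$ there is an odd polynomial $\psi$ with
\begin{equation}\label{polyM}
\|M-\psi(G)\|_m\le\epsilon\quad\text{w.h.p.}
\end{equation}

We expand polynomials in $(\gamma,\xi)$ into graph matrices \cite{amp}. A related expansion for vector iterations appears in \cite{jp}. Use the orthonormal basis consisting of the Hermite polynomials in $\gamma$, multiplied by $1$ or by $\xi/\sqrt\theta$. Call its nonconstant members \emph{labels}.

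\begin{definition}
A \emph{shape} $\omega$ is a simple bipartite graph on row and column vertices, with labelled edges and distinct left and right terminals. Its other $v_\omega$ vertices are called inner, and none of them is isolated. Put
\[
Z_\omega(x,y)=n^{-(v_\omega+1)/2}\sum_\phi\prod_{e\in\omega}\mathrm{label}_e(\gamma_{\phi(e)},\xi_{\phi(e)}).
\]
Here $\phi$ ranges over injective type-preserving maps to the row and column indices which send the terminals to $x$ and $y$.

A \emph{block} is a shape whose terminals are adjacent, and which is connected and stays connected after deleting any one vertex. A \emph{chain} is a sequence of blocks, with each right terminal glued to the next left terminal.
\end{definition}

For example, $G$ is the matrix of a block with one edge. If the terminals have the same type, then $Z_\omega$ has zero diagonal. By orthonormality, $\E Z_\omega(x,y)Z_{\omega'}(x,y)$ is zero for nonisomorphic shapes, and $n\E Z_\omega(x,y)^2$ converges for $x\ne y$. In particular $\E\|Z_\omega\|_F^2=O(n)$.

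\begin{lem}\label{var}
For chains $\chi,\omega$ with the same terminal types, $\sum_zZ_\chi(x,z)Z_\omega(x,z)$ has variance $O(1/n)$.
\end{lem}
\textit{Proof.} Put $v=v_\chi+v_\omega$. The covariance of the terms $z$ and $z'$ is $n^{-v-2}$ times a sum over four embeddings. Two of them form the $z$-half and two form the $z'$-half. In a nonzero summand, every edge is covered at least twice, and the halves share an edge. Call an image vertex free if it differs from $x,z,z'$. Each free vertex is covered at least twice, so there are at most $v$ of them. Thus the terms with $z=z'$ contribute $O(1/n)$ in total.

Suppose $z\ne z'$ and there are exactly $v$ free vertices. Then each is covered exactly twice, and neither $z$ nor $z'$ is common to both halves. A shared edge supplies a free vertex common to both halves. The two embeddings which cover it must have the same edges there. So its neighbors are also common to both halves.

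A chain stays connected after deleting a terminal. We may therefore continue along a path to $z$ which avoids $x$. This makes $z$ common to both halves, a contradiction. Hence there are at most $v-1$ free vertices, and each of these covariances is $O(n^{-3})$. \done

For blocks $\alpha,\alpha'$ of compatible types, let $c(\alpha,\alpha')$ be the expectation of a diagonal entry of $Z_\alpha Z_{\alpha'}$. We assign the identity matrix to the empty chain.

\begin{lem}\label{prod}
Let $\alpha$ be a block. Let $\chi=\alpha'\chi'$ be a chain with first block $\alpha'$ which can be glued to $\alpha$. Then
\begin{equation}\label{rule}
Z_\alpha Z_\chi=Z_{\alpha\chi}+c(\alpha,\alpha')Z_{\chi'}+\Delta,\quad\E\|\Delta\|_F^2=O(1).
\end{equation}
\end{lem}
\textit{Proof.} When the outer terminals have the same type, Lemma \ref{var} and orthogonality handle the diagonal entries.

For the other entries, call the outer terminals $x,y$ and the junction $z$. Split the sum according to which other vertices of $\alpha$ and $\chi$ have equal images. Suppose $j$ of these identified pairs involve $x$ or $y$, and $l$ of them consist of inner vertices. On each doubled edge, expand the product of the two labels in the basis. A constant term occurs only for equal labels, and it deletes the edge. Suppose $i$ vertices other than $x,y$ become isolated. Summing over their images leaves a shape matrix with a coefficient of order
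\[
n^{(i-j-l)/2}.
\]

Only shared vertices can become isolated. Thus $i\le l$, unless $z$ is isolated. In that case $i\le l+1$, but the edge $xz$ is doubled and so $j\ge1$. The exponent is therefore never positive. Terms with a negative exponent go into $\Delta$. Exponent zero occurs in two cases.

\emph{Case 1: $z$ is not isolated, $j=0$ and $i=l$.} Every identified pair is isolated, so all its neighbors are shared. If $l>0$, follow a path from such a vertex to $x$ in $\alpha-z$. This shows that $x$ is shared, contrary to $j=0$. So $l=0$, and the term is $Z_{\alpha\chi}$.

\emph{Case 2: $z$ is isolated, $j=1$ and $i=l+1$.} Now $x$ is identified with an inner vertex $x'$ of $\chi$, and $y$ is not shared. Starting from $z$ in the connected graph $\alpha-x$, we see that all its vertices are shared and isolated. They form a component of $\chi-x'$ which contains $z$ but not $y$, and all incident edges and labels match.

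Thus $x'$ is a neighbor of $z$ which separates $z$ from $y$. It must be the right terminal of $\alpha'$. The identification is then an isomorphism between $\alpha'$ and the reversal of $\alpha$, and the remaining shape is $\chi'$. Its total coefficient is $n^{-v_\alpha-1}$ times the number of such isomorphisms times the number of placements of $\alpha-x$. This equals $c(\alpha,\alpha')+O(1/n)$. \done

Call $W$ a \emph{polynomial noise} if it is a fixed linear combination of $m\times n$ block matrices whose terminal edges have labels containing $\xi$. By Lemma \ref{var}, $\|W\|_m$ has a deterministic limit.

\begin{lem}\label{words}
Let $W$ be a polynomial noise with $\|W\|_m\to\tau$.

(1) Normalized traces of words in $G,W$ and their transposes have the same limits as when $W$ is replaced by an independent $\tau G'$.

(2) Every $m\times n$ linear combination of such words equals $aW+S+\Delta$, where $a$ is a constant and $\|\Delta\|_m\to0$. Here $\xi\circ S$ is a polynomial noise, $\langle W,S\rangle_m\to0$, and $\|\xi\circ S\|_m^2-\theta\|S\|_m^2\to0$.
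\end{lem}
\textit{Proof.} Let $Z$ be a block matrix. Apply (\ref{rule}) repeatedly to the word $ZZ^TZ\cdots$ of length $k$. Its Frobenius norm is at least $\|Z\|^k$, so
\[
\|Z\|^k\le O_P(\sqrt n)+O_P(1)(1+\|Z\|)^{k-2}.
\]
Hence $\|Z\|=O_P(n^{1/(2k)})$ for every fixed $k$. Errors in (\ref{rule}) thus remain $o_P(\sqrt n)$ in the Frobenius norm after multiplication by any fixed word.

Extend (\ref{rule}) multilinearly to the letters $G,W,G^T,W^T$. Up to a negligible error, each word becomes a combination of chains in these letters. The limiting coefficients depend only on $\beta$ and on the limits $1,0,\tau^2$ of $\langle G,G\rangle_m$, $\langle G,W\rangle_m$, $\langle W,W\rangle_m$. Only the empty chain contributes to a trace. Lemmas \ref{var} and \ref{prod} hold equally with a Gaussian variable and its Hermite basis in place of $\xi$. This proves (1).

For (2), the chains of length one give multiples of $W$ and $G$. Let $S$ collect the multiple of $G$ and all longer chains, with their limiting coefficients. Adding an edge between the terminals of a longer chain produces a block. So $\xi\circ S$ is a polynomial noise. The entry $S_{ij}$ does not involve $\xi_{ij}$. Hence $\E\langle W,S\rangle_m=0$ and $\E\|\xi\circ S\|_m^2=\theta\E\|S\|_m^2$. Lemma \ref{var} completes the proof. \done

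\subsection{The Error Recursion}

Call $W$ a \emph{noise of level $\tau$} if $\|W\|_m\to\tau$ and, for each $\epsilon>0$, some polynomial noise $W'$ satisfies $\|W-W'\|_m\le\epsilon$ w.h.p.

\begin{lem}\label{se}
Let $W$ be a noise of level $\tau$, and let $\nu=\nu_{\mu,\tau}$. Then $\nu_{M+W}\to\nu$ weakly. Let $h$ be odd and Lipschitz, and smooth if $\tau=0$. If $D(h;\nu)=1$, then $H=W-h(M+W)$ satisfies
\[
\|H\|_m^2\to e:=Q(h;\nu)-\tau^2,
\]
and $\xi\circ H$ is a noise of level $\sqrt{\theta e}$.
\end{lem}
\textit{Proof.} Fix a small $\epsilon$. Choose $\psi$ as in (\ref{polyM}) and $W'$ as above, with $W'=0$ if $\tau=0$. Let $\tau'=\lim\|W'\|_m$ and $R'=\psi(G)+W'$. The constants below do not depend on $\epsilon$.

By Lemma \ref{words}(1), the singular values of $R'$ and of $\psi(G)+\tau'G'$ have the same limiting moments. The limit law is compactly supported. Mirsky's inequality and $\epsilon\to0$ give the first claim.

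Choose an odd polynomial $\tilde h$ within $\epsilon$ of $h$ on that support. Since all moments converge, $\|h(R')-\tilde h(R')\|_m\le2\epsilon$ w.h.p. As $h$ is Lipschitz, $H'=W'-\tilde h(R')$ is within $O(\epsilon)$ of $H$. The same approximation holds in the Gaussian model. So $\|H\|_m^2$ and $\langle W,H\rangle_m$ have the same limits as in that model. By Lemma \ref{gauss}(1), these limits are $Q-\tau^2$ and $0$. For $\tau=0$ this is immediate.

Now write $H'=aW'+S+\Delta$ by Lemma \ref{words}(2). Taking the inner product with $W'$ gives $a\tau'^2=O(\epsilon)$. Hence $\|aW'\|_m=O(\epsilon)$ and $\|H-S\|_m=O(\epsilon)$ w.h.p. Since $\xi$ is bounded, $\xi\circ H$ is within $O(\epsilon)$ of the polynomial noise $\xi\circ S$. The norm of the latter tends to $\sqrt{\theta e}+O(\epsilon)$. \done

\begin{lem}\label{approx}
Assume \textbf{A1}--\textbf{A3} and $p_1>d$. For each $\eta\in(0,1)$ there are $L,K$, depending only on $\beta,\rho,p_1,\eta$, such that $\|X^K-M\|_m\le2\eta$ w.h.p.
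\end{lem}
\textit{Proof.} Choose $s'$ with $1-p_1<s'<s$. Then $\lambda:=\theta(1/s'-1)<1$.

The functions $h_w$ are $C^1$-dense among odd smooth functions on any compact interval. So $J_L(\nu)$ increases to $\Phi(\nu)$ for compactly supported $\nu$. Consider all pairs $(\mu,\tau)$ with $\mu$ supported on $[0,1]$, $\mu(\{0\})\ge1-\rho$ and $0\le\tau\le\sqrt\theta$. They form a compact set, and Lemma \ref{gauss} applies to each of them. The open conditions
\begin{equation}\label{dini}
J_L(\nu_{\mu,\tau})>\min\{s'/\tau^2,\eta^{-2}\}
\end{equation}
define sets which increase with $L$ and cover this set. Thus one $L$ works for all pairs.

Suppose first that the singular value law of $M$ converges. Lemma \ref{se}, with $W=0$ and $h(x)=x$, shows that $\xi\circ(X^0-M)$ is a noise of level $\sqrt{\theta e_0}$, where $e_0=\lim\|M\|_m^2\le1$.

Assume inductively that $\|X^k-M\|_m^2\to e_k\le1$, and that $\xi\circ(X^k-M)$ is a noise of level $\tau_k=\sqrt{\theta e_k}$. By (\ref{noise}), $\nu_{R^k}\to\nu_{\mu,\tau_k}$. So the coefficients of $h_k$ converge to those of the fitted function of this limit. Replacing $h_k$ by that function changes $X^{k+1}$ by $o_P(1)$ in $\|\cdot\|_m$. Lemma \ref{se} continues the induction, and (\ref{fitted}) and (\ref{dini}) give
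\[
e_{k+1}\le1/J_L(\nu_{\mu,\tau_k})-\tau_k^2\le\max\{\lambda e_k,\eta^2\}.
\]
Take $K$ with $\lambda^K\le\eta^2$.

Every sequence of deterministic spectra has a subsequence with a limit law. So the failure probability tends to zero uniformly in $\Sigma$. This also covers random $\Sigma$. \done

\section{Analysis of Exact Recovery}\label{sec:exact}

\subsection{Sampling the Tangent Space}

Let $P_U=UU^T$ and $P_V=VV^T$. The projection onto the tangent space $T$ of the rank $r$ matrices at $M$ is
\[
\cP_TX=X-(I-P_U)X(I-P_V).
\]
We need a constant lower bound for $\cP_\Omega$ on $T$ whenever $p>d$. Limit laws for products of projections, as in \cite{kunisky}, do not by themselves exclude a few small eigenvalues.

We regard matrices as vectors in $\R^N$, $N=mn$, and write $P=\cP_T$. In this subsection $d$ stands for its finite value $\dim T/N$. By concentration on the sphere, w.h.p.\ all entries of $P_U-(r/m)I$ and $P_V-(r/n)I$ are at most $n^{-1/3}$ in absolute value. Then all entries of $A=P-dI$ are $O(n^{-1/3})$. We condition on such $U,V$. The unit vector $x=UV^T/\sqrt r\in T$ also has entries $O(n^{-1/3})$.

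Put $\Xi=\cP_\Omega-pI$, and define the symmetric matrices $B_k=A(\Xi A)^k$. They have norm at most one. We write $B(e,f)=e^TBf$.

\begin{lem}\label{entries}
Let $e,f$ range over the coordinate vectors and $x$. For any fixed $C$, w.h.p.\ $|B_k(e,f)|\le n^{-1/4}$ for all $k\le C\log\log n$ and all $e,f$, except for $B_0(x,x)$.
\end{lem}
\textit{Proof.} Let $\epsilon_k$ be the maximum of these quantities up to order $k$. Let a superscript $i$ mean that the membership of coordinate $i$ in $\Omega$ is flipped. Telescoping gives
\[
(B_k^i-B_k)(e,f)=\pm\sum_{j<k}B_j^i(e,i)B_{k-1-j}(i,f).
\]
Fix $k\ge1$ and put $u(i,f)=\sum_{j<k}|B_j(i,f)|$. Then $u(i,f)\le k\epsilon_{k-1}$ and $\sum_iu(i,f)^2\le k^2$. The identity with $e=i$ gives $|B_j^i(i,f)|\le u(i,f)$ for $j<k$. Using it again, for all $j\le k$,
\begin{equation}\label{flip}
|(B_j^i-B_j)(e,f)|\le u(i,e)u(i,f).
\end{equation}
So the sum over $i$ of the squared changes of $B_k(e,f)$ is at most $k^4\epsilon_{k-1}^2$.

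Next, $B_k(e,f)=\sum_iA(e,i)\Xi_{ii}B_{k-1}(i,f)$, and $\Xi_{ii}$ is centered. By (\ref{flip}) and Cauchy--Schwarz,
\[
|\E B_k(e,f)|\le\E\sum_i|A(e,i)|u(i,i)u(i,f)\le k^2\E\epsilon_{k-1}.
\]

For a function $F$ of independent bits and $l\ge2$, \cite[Theorem 2]{bblm} gives
\[
\|F-\E F\|_{L^l}\le C\sqrt l\,\Big\|\Big(\sum_i(F^i-F)^2\Big)^{1/2}\Big\|_{L^l}.
\]
Take $l=\lceil\log N\rceil$, so that the maximum over $e,f$ costs a constant factor. We get $\|\epsilon_k\|_{L^l}\le Ck^2\sqrt l\,\|\epsilon_{k-1}\|_{L^l}$. For $k=O(\log\log n)$ this yields $\|\epsilon_k\|_{L^l}\le n^{-1/3+o(1)}$. Markov's inequality finishes the proof. \done

Put $\Gamma_0=P$ and $\Gamma_k=P\Xi(A\Xi)^{k-1}P$. We have $PA=(1-d)P$ and $\Xi^2=(1-2p)\Xi+p(1-p)I$. Inserting $P=A+dI$ between the two factors gives, for $k\ge1$,
\begin{equation}\label{rec}
\Gamma_1\Gamma_k=\Gamma_{k+1}+a_0\Gamma_k+b_k\Gamma_{k-1}.
\end{equation}
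Here $a_0=d(1-2p)$ and $b=d(1-d)p(1-p)$, with $b_1=b/(1-d)$ and $b_k=b$ for $k\ge2$.

Thus $\Gamma_k=\varphi_k(\Gamma_1)$ on $T$, for monic polynomials with $\varphi_0=1$ and $\varphi_1(y)=y$. By Favard's theorem they are orthogonal for a probability measure $\varpi$ of bounded support. For $k\ge1$,
\begin{equation}\label{norms}
\int\varphi_k^2\dd\varpi=\frac{b^k}{1-d},\qquad
\int y\varphi_k^2\dd\varpi=\frac{a_0b^k}{1-d}.
\end{equation}

\begin{lem}\label{tangent}
If $p>d$, there is $c_0\in(0,1)$ such that w.h.p.\ $\|\cP_\Omega Z\|_F\ge c_0\|Z\|_F$ for all $Z\in T$.
\end{lem}
\textit{Proof.} Write $\Omega=\Omega'\cup\Omega''$ with independent samples of rates $p'>d$ and $q'>0$. We apply the preceding notation to $\Omega'$, and write $p$ for $p'$.

First we bound the diagonal of $\Gamma_k^2$ for $k=O(\log\log n)$. For $j\ge2$,
\[
\Gamma_j=B_j+d(\Xi B_{j-1}+B_{j-1}\Xi)+d^2\Xi B_{j-2}\Xi.
\]
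By Lemma \ref{entries}, its diagonal is at most $4n^{-1/4}$ in absolute value for $j\le2k$. Expand $\varphi_k^2$ in $\varphi_0,\dots,\varphi_{2k}$. The first two coefficients are $O(b^k)$ by (\ref{norms}), and all are bounded by $C^k$. Hence, for every coordinate $i$,
\begin{equation}\label{diag}
\Gamma_k^2(i,i)\le Cb^k+C^kn^{-1/4}.
\end{equation}

Second, since $p>d$, we can fix $\varrho$ with $\sqrt b<\varrho<p(1-d)$. Note that
\[
a_0+p=p(1-d)+\frac b{p(1-d)}>\varrho+\frac b\varrho.
\]
So there is a constant $t>0$ such that $a_0-y\ge\varrho+b/\varrho$ and $-y\ge\varrho/(1-d)$ on $[-p,-p+t]$. On this interval put $u_k=(-1)^k\varphi_k(y)$ for $k\ge1$, and $u_0=1/(1-d)$. Then $u_{k+1}=(a_0-y)u_k-bu_{k-1}$. Induction gives $u_{k+1}\ge\varrho u_k$, so $|\varphi_k(y)|\ge\varrho^k$.

Let $T_0\subset T$ be spanned by the eigenvectors of $P\cP_{\Omega'}P=\Gamma_1+pP$ with eigenvalue at most $t$. Then $\cP_{T_0}\preceq\varrho^{-2k}\Gamma_k^2$. Take $k$ to be a large multiple of $\log\log n$. By (\ref{diag}), w.h.p.\ every diagonal entry of $\cP_{T_0}$ is at most $(\log n)^{-2}$.

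Third, condition on $\Omega'$. On $T_0$, the operator $\cP_{T_0}\cP_{\Omega''}\cP_{T_0}$ is a sum of independent positive semidefinite terms of norm at most $(\log n)^{-2}$. Its mean is $q'I$. By the matrix Chernoff bound \cite{tropp}, it is at least $q'I/2$ except with probability $N\exp(-q'(\log n)^2/8)$.

Write $Z=Z_0+Z_1$ with $Z_0\in T_0$ and $Z_1\perp T_0$. Then
\begin{align*}
\|\cP_{\Omega'}Z\|_F&\ge\sqrt t\,\|Z_1\|_F,\\
\|\cP_{\Omega''}Z\|_F&\ge\sqrt{q'/2}\,\|Z_0\|_F-\|Z_1\|_F.
\end{align*}
These two bounds prove the lemma. \done

\subsection{From Average Error to Spectral Error}

The repair stage uses trimming, in the spirit of \cite{kmo}, and then restores the trimmed rows and columns.

\begin{lem}\label{repair}
There are $C,\eta_0>0$ with the following property. Let $\eta\le\eta_0$ be fixed. If $X^K$ depends only on $(M,\Omega_1)$ and $\|X^K-M\|_m\le2\eta$ w.h.p., then $\|Y^0-M\|\le C\eta^{1/4}$ w.h.p.
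\end{lem}
\textit{Proof.} We use three facts, each valid w.h.p.

(a) All entries of $M$ are at most $n^{-1/3}$ in absolute value. In every row and column, their fourth powers sum to at most $C/n$. Indeed, each row and column has length at most one and a uniform direction, so concentration on the sphere applies.

(b) For some $c>0$, the following holds for every column $j$ and every $I$ with $|I^c|\le cm$. The rows $i\in I$ of $U$ with $(i,j)\in\Omega_1$ form a matrix with least singular value at least $c$. The analogous statement holds for $V$.

To see this, write $U=F(F^TF)^{-1/2}$ with $F$ standard Gaussian, so that $\|F\|\le3\sqrt m$ w.h.p. Any fixed $l$ rows of $F$ have least singular value at least $\sqrt l-\sqrt r-t$, except with probability $e^{-t^2/2}$ \cite{dsz}. Here $l\ge(p_1-2c)m$ and $p_1>d\ge\rho$. A union bound over the $ne^{O(c\log(1/c))m}$ choices applies when $c$ is small.

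(c) Let $H$ be independent of a sample $\Omega'$ of rate $q$. Suppose its entries are $O(n^{-1/3})$, and its rows and columns have norm at most $t$. Then $\|q^{-1}\cP_{\Omega'}H-H\|\le Ct+o(1)$. This is the norm bound for independent centered bounded entries in \cite[Corollary 3.12 and Remark 3.13]{bvh}.

By (a), the first clipping does not increase the error. Put $H=M-X$, with $X$ as in step 1. Bernstein's inequality shows that, for all rows,
\[
\tfrac q2\|H_i\|^2-o(1)\le\|E_i\|^2\le2q\|H_i\|^2+o(1).
\]
The same holds for columns. So the rows and columns of $H$ indexed by $I,J$ have squared norm at most $3\eta$, and the others have squared norm at least $\eta/3$. In particular $|I^c|,|J^c|\le12\eta m$.

Apply (c) to the submatrix formed by all rows and columns of $H$ with squared norm at most $3\eta$. It is independent of $\Omega_2$ and contains $H_{I,J}$. This gives
\[
\|(X+E/q-M)_{I,J}\|\le C\sqrt\eta.
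\]
By (b), $\sigma_r(M_{I,J})\ge c^2/\kappa$. By Wedin's theorem, $\hat U$ and $\hat V$ are within angle $C\sqrt\eta$ of the column spaces of $U_I$ and $V_J$.

Each $M_{I,j}$ is thus within $C\sqrt\eta$ of $\hat U$. For small $\eta$, (b) shows that restriction to the observed rows of column $j$ is bounded below by $c/2$ on $\hat U$. So each least squares fit has error at most $C\sqrt\eta$. The same holds for the fitted rows.

After step 2, every row has error at most $C\sqrt\eta$ on $J$. Clipping is nonexpansive. By (a), the second clipping would move a row of $M$ by at most $C\eta^{1/4}$. So every row of $X'-M$ has norm at most $C\eta^{1/4}$ on $J$. On $J^c$, a row of $X'$ has norm at most $\eta^{-1/4}\sqrt{12\eta}$, and a row of $M$ has norm at most $(C|J^c|/n)^{1/4}$. Hence all rows of $X'-M$ have norm at most $C\eta^{1/4}$. The same argument applies to columns. Since $X'$ is independent of $\Omega_3$, (c) completes the proof. \done

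\subsection{Proof of Theorem \ref{main}}

\textit{Proof of (1).} Set $\zeta=c_0^2/(64\kappa)$. By Lemmas \ref{approx} and \ref{repair}, we can choose $\eta$, and then $L$ and $K$, so that $\|Y^0-M\|\le\zeta$ w.h.p. We work on this event and that of Lemma \ref{tangent}.

Put $E=Y^k-M$, so that $\|E\|\le2\zeta$. Let $Y=\cH_r(Y^k)$, which has rank $r$. Denote its column projection by $\hat P$ and its tangent space by $\hat T$. The residual $F=Y^k-Y$ is orthogonal to $\hat T$, and it is no larger than $E$ in either the spectral or the Frobenius norm. Therefore
\[
\|\hat P-P_U\|=\|(I-\hat P)P_U\|\le\kappa\|M-Y\|\le2\kappa\|E\|.
\]
The row projections obey the same bound. It follows that $\|\cP_TF\|_F\le4\kappa\|E\|\|E\|_F$. Also
\[
\cP_{T^\perp}(Y-M)=(I-P_U)\hat P(Y-M)(I-P_V)
\]
has Frobenius norm at most $4\kappa\|E\|\|E\|_F$. Since $Y-M=E-F$,
\[
\|Y-M-\cP_TE\|_F\le16\kappa\zeta\|E\|_F.
\]
The map $\Pi$ is nonexpansive and fixes $M$. Lemma \ref{tangent} now gives
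\begin{align*}
\|Y^{k+1}-M\|_F&\le\|\cP_{\Omega^c}(Y-M)\|_F\\
&\le\Big(\sqrt{1-c_0^2}+16\kappa\zeta\Big)\|E\|_F\\
&\le(1-c_0^2/4)\|Y^k-M\|_F.
\end{align*}
As $\|Y^0-M\|_F\le\sqrt m$, this proves (\ref{linear}).

\textit{Proof of (2).} The law of $M$ has a density on the manifold of rank $r$ matrices. W.h.p.\ $|\Omega|$ is less than the dimension of this manifold. Fix such an $\Omega$ and any internal randomness of the estimator. Then $\cP_\Omega$ is injective on the set of correctly recovered matrices. Outside a null set, the analytic map $\cP_\Omega$ has locally constant rank. In suitable local coordinates it is a projection with fibers of positive dimension. By Fubini's theorem, a measurable set which meets each fiber at most once is null. \done

\section{Concave Surrogates versus the Nuclear Norm}\label{sec:comp}

\subsection{An Explicit Surrogate}

Let $m=n$ and $a=1+\rho^{-1/3}$. Define $g$ by $g(0)=0$ and
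\begin{equation}\label{g}
g'(x)=\max\Big\{\sqrt{x^2+4}-x,\ 2-(1-1/a)x\Big\}.
\end{equation}
This derivative is positive and decreasing, so $g$ belongs to the class studied in \cite{lu}. Since $x+g'(x)$ is increasing, the proximal map of $g$ is
\[
S(y)=\begin{cases}0,&0\le y\le2,\\
\min\{\sqrt{y^2-4},\ a(y-2)\},&y>2.\end{cases}
\]
We extend $S$ as an odd function. It is an $a$-Lipschitz version of the optimal fixed-rank shrinker of \cite{gd}. The matrix $S(R)$ is the WSVT of $R$ with the nondecreasing weights $w_i=g'(S(\sigma_i(R)))$.

In the reweighting stage, start with $\hat e_0=\|\cP_{\Omega_1}M\|_m^2/p_1$, and replace the fitted function by
\begin{equation}\label{rule2}
\begin{aligned}
&\hat\tau_k=\sqrt{\theta\hat e_k},\qquad \bar h_k(y)=y-\hat\tau_kS(y/\hat\tau_k),\\
&h_k=\frac{\bar h_k}{D(\bar h_k;\nu_{R^k})},\qquad
\hat e_{k+1}=Q(h_k;\nu_{R^k})-\hat\tau_k^2.
\end{aligned}
\end{equation}
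Pass to the repair stage early if $\hat e_k\le\eta^2$. Step (\ref{shrink}) is now a relaxed WSVT step, with continuation in the scale $\hat\tau_k$.

\begin{theo}\label{surr}
There is an absolute constant $C_0$ with the following property. Assume \textbf{A1}--\textbf{A3}, $m=n$ and $p>p_1>d+C_0\rho^{5/3}$. Then Algorithm \ref{alg} with the rule (\ref{rule2}) and suitable constants satisfies (\ref{linear}) w.h.p.
\end{theo}
\textit{Proof.} We first show that $h(y)=y-\tau S(y/\tau)$ and $\nu=\nu_{\mu,\tau}$ satisfy
\begin{equation}\label{score}
2D(h;\nu)-Q(h;\nu)/\tau^2\ge s':=s-C_0\rho^{5/3}.
\end{equation}
By scaling, take $\tau=1$. Write $\nu=\nu_1+\nu_2$, where $\nu_1$ is the part of mass $1-\rho$ nearest to zero. Let $\nu_{\rm sc}$ be the semicircle law on $[-2,2]$. By interlacing, $\nu_1$ is supported on $[-2,2]$, and its distribution function is within $2\rho$ of that of $\nu_{\rm sc}$.

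Let $k(x,y)=(h(x)-h(y))/(x-y)$, so $|k|\le a$. On $[-2,2]$ we have $h(y)=y$, and $k(x,y)=1-S(x)/(x-y)$ is monotone in $y$. Replacing $\nu_1$ by $\nu_{\rm sc}$ in an integral of $k(x,\cdot)$ therefore costs $O(a\rho)$. Since $s=(1-\rho)^2$, Lemma \ref{gauss}(2) gives
\begin{align*}
2D-Q&\ge s+\int j\dd\nu_2-Ca\rho^2,\\
j(x)&=4\int k(x,y)\dd\nu_{\rm sc}(y)-h(x)^2.
\end{align*}
The function $j$ is even, and $j(x)=4-x^2\ge0$ on $[0,2]$. For $x>2$, use $\int(x-y)^{-1}\dd\nu_{\rm sc}(y)=(x-\sqrt{x^2-4})/2$. This gives
\[
j(x)=-\big(\sqrt{x^2-4}-S(x)\big)^2\ge-(a-1)^{-2}.
\]
The last inequality holds because $\sqrt{4t+t^2}-at\le2\sqrt t-(a-1)t\le1/(a-1)$. Our choice of $a$ proves (\ref{score}).

Since $s'>1-p_1>0$, (\ref{score}) implies $D>0$ and $Q/D^2\le\tau^2/s'$. Now repeat the induction of Lemma \ref{approx}. While $e_k>0$, the measure $\nu_{\mu,\tau_k}$ has no atoms. So the empirical quantities in (\ref{rule2}) converge, and Lemma \ref{se} gives
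\[
\hat e_{k+1}\to e_{k+1}\le\theta(1/s'-1)e_k.
\]
The factor is less than one. W.h.p.\ the stage stops within a bounded number of steps, with error at most $2\eta$. The proof of Theorem \ref{main}(1) then applies. \done

\subsection{Failure of the Convex Model}

The next bound is not claimed to be sharp. It suffices to separate the two approaches.

\begin{theo}\label{fail}
Assume \textbf{A1}--\textbf{A3} and $p<d+\rho(1-d)$. Then w.h.p.\ $M$ is not a minimizer of (\ref{nn}).
\end{theo}
\textit{Proof.} Removing samples only enlarges the feasible set, so assume $p>d$. We use the notation of Section \ref{sec:exact}-A.

For fixed $k\ge1$, Lemma \ref{entries} gives $\Gamma_k(x,x)=B_k(x,x)/(1-d)^2\to0$. So the spectral measure of $\Gamma_1$ at $x$ converges to $\varpi$, which is therefore supported on $[-p,1-p]$. For $t>0$, put $z=(\Gamma_1+p+t)^{-1}x\in T$. The continued fraction associated with (\ref{rec}) gives
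\[
x^Tz\to\int\frac{\dd\varpi(y)}{y+p+t}=\frac1{p+t-b_1/w_t},
\]
where $w_t$ is the larger root of $w+b/w=a_0+p+t$. As $t\downarrow0$, $w_t$ tends to $p(1-d)$, and the right side tends to $(1-d)/(p-d)$. This exceeds $1/\rho$. So for a small fixed $t$, w.h.p.\ $r\,x^Tz>m$.

Suppose $M$ minimizes (\ref{nn}). Then some subgradient $\Lambda$ of the nuclear norm at $M$ is supported on $\Omega$. It satisfies $\cP_T\Lambda=\sqrt r\,x$ and $\|\Lambda\|_F^2\le m$. Hence
\[
\sqrt r\,x^Tz=\Lambda^T\cP_\Omega z\le\sqrt m\,\|\cP_\Omega z\|\le\sqrt{m\,x^Tz}.
\]
This contradicts $r\,x^Tz>m$. \done

For illustration, take square matrices and $p=1/2$, as in \cite{lu}. The convex model fails for $\rho>1-2^{-1/3}\approx0.206$. Algorithm \ref{alg} succeeds for all $\rho<1-2^{-1/2}\approx0.293$, which is the limit for any method when $\Sigma$ has a density. As $\rho\to0$, the surrogate (\ref{g}) needs only $p=(2+o(1))\rho$, while (\ref{nn}) needs at least $(3-o(1))\rho$. These are asymptotic statements, and we report no simulations.

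\section{Conclusions and Future Work}\label{sec:con}

For matrices of proportional rank with random singular vectors and bounded condition number, we showed that efficient completion is possible at every sampling rate above the number of degrees of freedom per entry. Relaxed reweighting with a local refinement attains this limit, and the nuclear norm does not. For square matrices of small relative rank, one explicit concave surrogate attains it to leading order.

Several questions remain. First, our constants come from a compactness argument, and the proof does not cover $r=o(n)$, growing condition numbers or deterministic singular vectors. Second, we do not know whether ordered weights attain the exact limit for every $\rho$. Third, it is open whether IRNN does so in matrix completion with its original step size and without the last two stages.

\begin{thebibliography}{99}
\bibitem{cr} E. Cand\`es and B. Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, 2009.
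\bibitem{lu} C. Lu, J. Tang, S. Yan, and Z. Lin, ``Nonconvex nonsmooth low-rank minimization via iteratively reweighted nuclear norm,'' arXiv:1510.06895, 2015.
\bibitem{hariri} E. Hariri, ``Optimal matrix completion,'' arXiv:2611.40571, 2026.
\bibitem{yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894, 2026.
\bibitem{cai} J.-F. Cai, X. Lu, and J. You, ``Near-optimal nonconvex matrix completion,'' arXiv:2609.17048, 2026.
\bibitem{kv} C. K\"ummerle and C. Mayrink Verdun, ``A scalable second order method for ill-conditioned matrix completion from few samples,'' in \emph{ICML}, 2021.
\bibitem{zn} P. Zilber and B. Nadler, ``GNMR: A provable one-line algorithm for low rank matrix recovery,'' \emph{SIAM J. Math. Data Sci.}, 2022.
\bibitem{kabashima} Y. Kabashima, F. Krzakala, M. M\'ezard, A. Sakata, and L. Zdeborov\'a, ``Phase transitions and sample complexity in Bayes-optimal matrix factorization,'' \emph{IEEE Trans. Inf. Theory}, 2016.
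\bibitem{dgm} D. Donoho, M. Gavish, and A. Montanari, ``The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising,'' \emph{PNAS}, 2013.
\bibitem{rg} E. Romanov and M. Gavish, ``Near-optimal matrix recovery from random linear measurements,'' \emph{PNAS}, 2018.
\bibitem{maillard} A. Maillard, E. Troiani, S. Martin, F. Krzakala, and L. Zdeborov\'a, ``Bayes-optimal learning of an extensive-width neural network from quadratically many samples,'' in \emph{NeurIPS}, 2024.
\bibitem{bmn} R. Berthier, A. Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' \emph{Inf. Inference}, 2020.
\bibitem{dudeja} R. Dudeja, Y. M. Lu, and S. Sen, ``Universality of approximate message passing with semirandom matrices,'' \emph{Ann. Probab.}, 2023.
\bibitem{maping} J. Ma and L. Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, 2017.
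\bibitem{tarm} Z. Xue, X. Yuan, J. Ma, and Y. Ma, ``TARM: A turbo-type algorithm for affine rank minimization,'' \emph{IEEE Trans. Signal Process.}, 2019.
\bibitem{sure} E. Cand\`es, C. Sing-Long, and J. Trzasko, ``Unbiased risk estimates for singular value thresholding and spectral estimators,'' \emph{IEEE Trans. Signal Process.}, 2013.
\bibitem{hyv} A. Hyv\"arinen, ``Estimation of non-normalized statistical models by score matching,'' \emph{J. Mach. Learn. Res.}, 2005.
\bibitem{ds} R. B. Dozier and J. Silverstein, ``On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices,'' \emph{J. Multivariate Anal.}, 2007.
\bibitem{voi} D. Voiculescu, ``The analogues of entropy and of Fisher's information measure in free probability theory, I,'' \emph{Comm. Math. Phys.}, 1993.
\bibitem{bg} F. Benaych-Georges, ``Rectangular random matrices, entropy, and Fisher's information,'' \emph{J. Operator Theory}, 2009.
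\bibitem{ms} J. Mingo and R. Speicher, \emph{Free Probability and Random Matrices}. Springer, 2017.
\bibitem{schott} J. Schott, ``Optimal bounds for the distributions of some test criteria for tests of dimensionality,'' \emph{Biometrika}, 1984.
\bibitem{amp} K. Ahn, D. Medarametla, and A. Potechin, ``Graph matrices: Norm bounds and applications,'' arXiv:1604.03423.
\bibitem{jp} C. Jones and L. Pesenti, ``Fourier analysis of iterative algorithms,'' arXiv:2404.07881.
\bibitem{kunisky} D. Kunisky, ``Generic MANOVA limit theorems for products of projections,'' arXiv:2301.09543.
\bibitem{bblm} S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart, ``Moment inequalities for functions of independent random variables,'' \emph{Ann. Probab.}, 2005.
\bibitem{tropp} J. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{kmo} R. Keshavan, A. Montanari, and S. Oh, ``Matrix completion from a few entries,'' \emph{IEEE Trans. Inf. Theory}, 2010.
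\bibitem{dsz} K. Davidson and S. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\bibitem{bvh} A. Bandeira and R. van Handel, ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' \emph{Ann. Probab.}, 2016.
\bibitem{gd} M. Gavish and D. Donoho, ``Optimal shrinkage of singular values,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\end{thebibliography}
\end{document}
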